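# $L^\infty$ estimation of tensor truncations by the first discarded singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $d$-variate function in $H^m$, $m>d/2$, Hackbusch bounded the maximum error of the HOSVD truncation by the power $1-\frac d{2m}$ of its $L^2$ error. Under the same assumptions, and at the price of a factor of at most 2, we replace the $L^2$ error by the Euclidean norm of the first discarded singular values, one for each matricisation. On the unit cube this gives the exact worst-case order for the tensor subspace format and the hierarchical format with arbitrary ranks. A local version holds under directional Hölder conditions.

Mixed smoothness does not improve the exponent of the $L^2$-based truncation. If, however, the decompositions are computed in a suitable mixed Sobolev scalar product, then for functions in $H^m_{\rm mix}$, $m>1/2$, every exponent below $\frac{2m-1}{2m+1}$ is attained with the same ranks, in every dimension. With $k$-fold ranks the limiting exponent is $\frac{2m-1}{2m+1/k}$, and no method with these ranks can guarantee a larger one.

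**AMS Subject Classifications:** 15A69, 15A18, 41A63, 46E35

**Key words:** tensor truncation, higher order singular value decomposition (HOSVD), injective norm, Gagliardo-Nirenberg inequality, mixed smoothness

## 1 Introduction

A multivariate function $f$ is usually compressed to the tensor subspace (Tucker) format or the hierarchical format by singular value decompositions of its matricisations (cf. De Lathauwer et al. [2], Grasedyck [4], Hackbusch [7]). For each matricisation $\alpha$ one keeps $s_\alpha$ singular vectors. The error $\delta f$ then satisfies

$$\|\delta f\|_{L^2}^2\le\sum_\alpha\sum_{i>s_\alpha}\big(\sigma_i^{(\alpha)}\big)^2. \tag{1.1}$$

If the compressed function is to be evaluated at points, a bound in the supremum norm is needed. Hackbusch [8, Theorem 2.1] proved

$$\|\delta f\|_\infty\le C\,|f|_m^{\frac d{2m}}\,\|\delta f\|_{L^2}^{1-\frac d{2m}}\qquad(m>d/2), \tag{1.2}$$

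where $|f|_m$ measures the unmixed derivatives of order $m$. His proof shows that $\delta f$ inherits these derivatives from $f$ and then applies the Gagliardo-Nirenberg inequality.

To our knowledge, (1.2) has remained the best general estimate of this kind. Inheritance of regularity is also studied by Uschmajew [14], and errors in $H^1$ by Ali and Nouy [1]. Rates in $L^2$ are given in [5], [6], [12]. For kernels, Jeong and Townsend [9] discuss the convergence of the singular value expansion. In the positive definite case, Takhanov [13] bounds the uniform error by powers of tail sums of the eigenvalues.

We improve (1.2) in two respects. The first concerns the quantity on the right-hand side. All discarded singular values contribute to $\|\delta f\|_{L^2}$, but we show that the pointwise error is controlled by

$$\tau:=\Big[\sum_\alpha\big(\sigma^{(\alpha)}_{s_\alpha+1}\big)^2\Big]^{1/2}, \tag{1.3}$$

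which contains only the first term of each inner sum in (1.1). Neither the algorithm nor the assumptions are changed (Theorem 2.2). On the unit cube, the new estimate has the exact worst-case order, which (1.2) misses by a power of the rank (Corollary 2.3). A local variant (Theorem 2.4) raises the exponent to $1-\frac d{2m+1}$ for $f\in C^m([0,1]^d)$, $2m\ge d$.

The second improvement concerns the dimension. For large $d$, the condition $m>d/2$ is severe. We show that dominating mixed smoothness does not improve the exponent of the $L^2$-based truncation. The situation changes if the same algorithm is run with a Sobolev scalar product in each direction. For $f\in H^m_{\rm mix}$, the condition then becomes $m>1/2$, and the exponent is independent of $d$ (Theorem 2.5). The supremum of the exponents obtained in this way is optimal among all methods (Proposition 2.6). Decompositions in mixed Sobolev scalar products appear already in [1, Part II, §3.1]. What we add is the comparison of their pointwise error with the $L^2$ singular values.

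The results are stated in §2, which ends with the examples proving their sharpness. The estimates for the truncation in general Hilbert spaces are proved in §3, and the change of scalar product is analysed in §4. The interpolation inequalities are proved in §5.

## 2 $L^\infty$ estimates

### 2.1 Gagliardo-Nirenberg Inequality with the Injective Norm

Let $d\ge2$, $D=\{1,\dots,d\}$ and $\Omega=J^d$, where $J$ is $\mathbb R$, $[0,\infty)$ or $[0,1]$. Functions are real-valued, and $\|\cdot\|$ is the $L^2$ norm. For $m\in\mathbb N=\{1,2,\dots\}$ set

$$|g|_m^2:=\sum_{j=1}^d\|\partial_j^mg\|^2,\qquad\text{with the additional term }\|g\|^2\text{ if }J=[0,1].$$

For $\theta:=\frac d{2m}<1$, the Gagliardo-Nirenberg inequality reads

$$\|g\|_\infty\le c_m^\Omega\,|g|_m^\theta\,\|g\|^{1-\theta}. \tag{2.1}$$

We fix constants $c_m^\Omega$ for which (2.1) holds for all $g$. For $\Omega=\mathbb R^d$ we take those of [8, Theorem 5.8], which tend to $\pi^{-d/2}$ as $m\to\infty$ (cf. [8, Lemma 5.10]).

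The injective norm is

$$\|g\|_\vee:=\sup\big\{|\langle g,\varphi_1\otimes\dots\otimes\varphi_d\rangle|:\ \|\varphi_j\|=1\big\}\le\|g\|.$$

For $d=2$ it is the largest singular value. This smaller norm suffices in (2.1).

**Lemma 2.1** *Let $m>d/2$ and $K_\theta:=\theta^{-\theta}(1-\theta)^{\theta-1}$. Every $g\in L^2(\Omega)$ with $|g|_m<\infty$ satisfies*

$$\|g\|_\infty\le K_\theta\,c_m^\Omega\,|g|_m^\theta\,\|g\|_\vee^{1-\theta}.$$

The proof is given in §5.1. Note that $K_\theta\le2$ and that $K_\theta\to1$ as $m\to\infty$.

### 2.2 Application to the HOSVD Truncation

A format is described by a family $T$ of subsets of $D$. For the tensor subspace format, $T$ consists of the singletons. For the hierarchical format, it consists of all vertices of a binary dimension partition tree except the root. In both cases $\#T\le2d-2$.

Let $V_j$ be Hilbert spaces, for the moment $V_j=L^2(J)$, and put $\mathbf V_\alpha=\bigotimes_{j\in\alpha}V_j$. The matricisation $\mathcal M_\alpha(f)$ is $f$ regarded as an element of $\mathbf V_\alpha\otimes\mathbf V_{\alpha^c}$. Its rank is the *$\alpha$-rank* of $f$. Its singular values, continued by zeros, are $\sigma_1^{(\alpha)}\ge\sigma_2^{(\alpha)}\ge\dots$.

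Given $s_\alpha\in\mathbb N$, let $\Pi^{(\alpha)}$ be the orthogonal projection onto the span of the first $s_\alpha$ left singular vectors, or of all of them if the rank is smaller. Ties may be broken arbitrarily. Set $\Pi_\alpha=\Pi^{(\alpha)}\otimes I$. Enumerate $T=\{\alpha_1,\dots,\alpha_N\}$ from the root to the leaves, so that

$$i<l\quad\Longrightarrow\quad\alpha_l\subset\alpha_i\ \text{ or }\ \alpha_l\cap\alpha_i=\emptyset. \tag{2.2}$$

Projections belonging to disjoint sets commute, so the singletons may be placed last. The truncation and its error are

$$\tilde f:=\Pi_{\alpha_N}\cdots\Pi_{\alpha_1}f,\qquad\delta f:=\tilde f-f. \tag{2.3}$$

By (2.2), $\tilde f$ has $\alpha$-rank at most $s_\alpha$ for all $\alpha\in T$. From [8, (2.2)] we use

$$|\delta f|_m\le c_F|f|_m, \tag{2.4}$$

where $c_F=\sqrt2$ for the tensor subspace format and $c_F=2$ for the hierarchical format. With $\tau$ from (1.3), summed over $\alpha\in T$, put

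$$\eta:=\min\{\tau,\|\delta f\|\}.$$

Outside §3, the quantities $\delta f$, $\sigma_i^{(\alpha)}$, $\tau$ and $\eta$ always refer to the $L^2$ scalar product.

**Theorem 2.2** *Let $f\in L^2(\Omega)$. The following statements hold for both formats and all ranks.*

*(a) If $|f|_m<\infty$ for some $m>d/2$, then, with $\theta=\frac d{2m}$,*

$$\|\delta f\|_\infty\le K_\theta\,c_m^\Omega\,c_F^{\theta}\,|f|_m^{\theta}\,\eta^{1-\theta}. \tag{2.5a}$$

*(b) If $|f|_m\lesssim\mu^m$ as $m\to\infty$ and $c^\Omega:=\liminf_m c_m^\Omega$ is finite, then*

$$\|\delta f\|_\infty\le c^\Omega\mu^{d/2}\,\eta. \tag{2.5b}$$

*(c) Let $|f|_m^{1/m}\le\mu m^p$ for all $m$, where $p>0$, and put $m^*=\lceil\frac1p\log\frac1\eta\rceil$. Then, as $\eta\to0$,*

$$\|\delta f\|_\infty\le(1+o(1))\,c_{m^*}^\Omega\Big[\mu\Big(\frac{\mathrm e}{p}\log\frac1\eta\Big)^p\Big]^{d/2}\eta. \tag{2.5c}$$

**Proof.** Lemma 3.1 below gives $\|\delta f\|_\vee\le\tau$, hence $\|\delta f\|_\vee\le\eta$. Part (a) follows from Lemma 2.1 and (2.4). For (b), let $m\to\infty$ along a sequence realising the lower limit. For (c), take $m=m^*$ in (a) and use $|f|_m^\theta\le(\mu m^p)^{d/2}$ and $\eta^{-\theta}\le\mathrm e^{pd/2}$. ∎

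**Corollary 2.3** *Let $\Omega=[0,1]^d$, $m>d/2$ and $d_\alpha:=\min\{\#\alpha,d-\#\alpha\}$. For both formats and all ranks,*

$$\sup_{|f|_m\le1}\|\delta f\|_\infty\ \asymp\ \max_{\alpha\in T}\,s_\alpha^{-\left(\frac m{d_\alpha}+\frac12\right)\left(1-\frac d{2m}\right)}, \tag{2.6}$$

*with constants depending only on $d$ and $m$.*

**Proof.** We recall the classical estimate of the singular values (cf. [5]). Let $|f|_m\le1$. In each direction of the smaller of the sets $\alpha,\alpha^c$, project $f$ orthogonally onto the piecewise polynomials of degree $<m$ on $n$ equal intervals. The result has $\alpha$-rank at most $R=(mn)^{d_\alpha}$ and $L^2$ error at most $Cn^{-m}$. Therefore

$$R\,(\sigma_{2R}^{(\alpha)})^2\le\sum_{i>R}(\sigma_i^{(\alpha)})^2\le Cn^{-2m}.$$

Together with monotonicity and $\sigma_1^{(\alpha)}\le1$, this gives $\sigma_i^{(\alpha)}\le Ci^{-m/d_\alpha-1/2}$ for all $i$. Now (2.5a) yields the upper bound. The lower bound is the first example in §2.5. ∎

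Estimate (1.2) gives the upper bound in (2.6) only without the summand $\frac12$.

### 2.3 Local Estimates

Let $F_j(y)\in L^2(J^{d-1})$ be the slice of $f$ at $x_j=y$. Let $\Omega'=J_1\times\dots\times J_d$ with compact intervals $J_j\subset J$ of positive length. For orders $\lambda_j>0$, put $n_j=\lceil\lambda_j\rceil-1$. We assume that $F_j$ is $n_j$ times continuously differentiable on $J_j$ and that

$$\|F_j^{(n_j)}(y)-F_j^{(n_j)}(z)\|\le M|y-z|^{\lambda_j-n_j}\qquad(y,z\in J_j,\ j\in D). \tag{2.7}$$

**Theorem 2.4** *Let $f\in L^2(\Omega)$ satisfy (2.7), and let $\Theta:=\sum_{j=1}^d\frac1{2\lambda_j+1}<1$. For both formats and all ranks,*

$$\|\delta f\|_{L^\infty(\Omega')}\le C\,(M+\eta)^{\Theta}\,\eta^{1-\Theta},$$

*where $C$ depends only on $d$, the $\lambda_j$ and the lengths of the $J_j$.*

The proof is given in §5.2, and the exponent is shown to be optimal in §2.5.

If $|f|_m<\infty$, the Cauchy-Schwarz inequality gives (2.7) with $\lambda_j=m-\frac12$ and $M=|f|_m$. This reproduces the exponent $1-\frac d{2m}$. If $f\in C^m([0,1]^d)$, we may take $\lambda_j=m$. The exponent is then $1-\frac d{2m+1}$, and $m=d/2$ is admitted.

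### 2.4 Exponents Independent of the Dimension

For real $t\ge0$, equip $H^t(\mathbb R)$ with the norm $\|(1-\partial^2)^{t/2}u\|$ and $H^t(J)$ with the corresponding quotient norm. Let $H^t_{\rm mix}=\bigotimes_{j=1}^dH^t(J)$ be the Hilbert tensor product, with norm $\|\cdot\|_{t,\rm mix}$. For $t>\frac12$, point evaluations on $H^t(J)$ have norm at most

$$\kappa_t:=\Big[\frac1{2\pi}\int_{\mathbb R}(1+\xi^2)^{-t}\,\mathrm d\xi\Big]^{1/2}.$$

For $k\in\mathbb N$, let $\tilde f_{t,k}$ be the truncation (2.3) computed with $V_j=H^t(J)$ and the ranks $ks_\alpha$. Apart from the ranks, only the univariate scalar products are changed. The quantity $\eta$ still belongs to the $L^2$ truncation with ranks $s_\alpha$.

**Theorem 2.5** *Let $\frac12<t<m$ be real numbers, $k\in\mathbb N$ and $f\in H^m_{\rm mix}$. For both formats and all ranks,*

$$\|\tilde f_{t,k}-f\|_\infty\le C_0^d\,(1+\sqrt k)\sqrt{\#T}\;\|f\|_{m,\rm mix}^{1-\gamma}\,\eta^{\gamma},\qquad\gamma=\frac{m-t}{m+t/k}. \tag{2.8}$$

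*The constant $C_0$ depends only on $J$, $t$ and $m$. For $J=\mathbb R$ one can take $C_0=\kappa_t$.*

The proof is given in §4. For instance, let $\Omega=\mathbb R^d$ and $t=k=1$. Since $\kappa_1=2^{-1/2}$ and $\#T\le2d-2\le2^{d-1}$, we obtain

$$\|\tilde f_{1,1}-f\|_\infty\le\sqrt2\;\|f\|_{m,\rm mix}^{\frac2{m+1}}\;\eta^{\frac{m-1}{m+1}}\qquad(m>1).$$

Here the ranks are unchanged, and neither the constant nor the exponent depends on $d$.

As $t\downarrow\frac12$, the exponent in (2.8) tends to

$$\gamma_k^*:=\frac{2m-1}{2m+1/k}.$$

As $k\to\infty$, this tends to $1-\frac1{2m}$, the exponent of (2.1) in one variable. The next statement shows that the $L^2$ truncation cannot replace $\tilde f_{t,k}$ in high dimensions, and that $\gamma_k^*$ cannot be exceeded. Both assertions hold even with the larger quantity $\|\delta f\|$ in place of $\eta$.

**Proposition 2.6** *Fix the format, $m>\frac12$, $0\le\gamma\le1$ and $k,s\in\mathbb N$. Below, $C$ is independent of $f$.*

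*(a) Let all $s_\alpha=1$. If $\|\delta f\|_\infty\le C\|f\|_{m,\rm mix}^{1-\gamma}\|\delta f\|^\gamma$ for all $f\in H^m_{\rm mix}$, then $\gamma\le1-\frac d{2m}$. In particular, no such estimate exists for $m<d/2$.*

*(b) Let all $s_\alpha=s$. Suppose that for every $f\in H^m_{\rm mix}$ there is some $g\in L^2(\Omega)$ of $\{1\}$-rank less than $(k+1)s$ with $\|g-f\|_\infty\le C\|f\|_{m,\rm mix}^{1-\gamma}\|\delta f\|^\gamma$. Then $\gamma\le\gamma_k^*$.*

We do not claim that the endpoint $\gamma_k^*$ is attained, or that $\tilde f_{t,k}$ is quasi-optimal in $L^2$.

### 2.5 Examples

Fix $u\in C_c^\infty(0,\frac12)$ and $v\in C_c^\infty(\frac12,1)$ with $\|u\|=\|v\|=1$. For $0<h\le1$ let

$$v_h(y)=h^{-1/2}\,v\big(\tfrac34+(y-\tfrac34)/h\big).$$

Then $v_h$ is supported in $(\frac12,1)$, and $\|v_h\|=1$, $\|v_h\|_\infty\asymp h^{-1/2}$, $\|v_h\|_{H^m}\le Ch^{-m}$.

**The first example** proves the lower bound in (2.6). Let $\alpha$ attain the maximum there, and put

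$$n=\lceil(2s_\alpha)^{1/d_\alpha}\rceil,\qquad b=n^{-m-d_\alpha/2}\asymp s_\alpha^{-m/d_\alpha-1/2}.$$

The functions $u_i(y)=\sqrt n\,u(ny-\frac{i-1}2)$, $1\le i\le n$, have norm one and disjoint supports in $(0,\frac12)$. Pair $d_\alpha$ directions $j\in\alpha$ with $d_\alpha$ directions $j'\in\alpha^c$, and define

$$f_0(x)=b\prod_{(j,j')}\Big(\sum_{i=1}^nu_i(x_j)u_i(x_{j'})\Big)\prod_{l\text{ unpaired}}u(x_l).$$

Then $|f_0|_m\le Cbn^{m+d_\alpha/2}=C$, and $\mathcal M_\alpha(f_0)$ has $n^{d_\alpha}\ge2s_\alpha$ singular values equal to $b$. Choose $b'\in[b/2,b)$ different from all singular values of all matricisations of $f_0$. Set

$$f=f_0+f_1,\qquad f_1=b'v_h^{\otimes d},\qquad h=b^{1/m}.$$

We have $|f|_m\asymp1$.

The supports of $f_0$ and $f_1$ are disjoint in every coordinate. Hence, for each $\beta\in T$, the SVD of $\mathcal M_\beta(f)$ is the union of those of $f_0$ and $f_1$, and $b'$ is a simple singular value. It follows that $\Pi_\beta$ preserves the space of functions supported in $[0,\frac12]^d$, and that $\Pi_\beta f_1\in\{0,f_1\}$. Since $b'<b$, we have $\Pi_\alpha f_1=0$. Thus $\delta f=-f_1$ on $(\frac12,1)^d$, and

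$$\|\delta f\|_\infty\ge cbh^{-d/2}=cb^{1-\frac d{2m}}.$$

This proves (2.6). The same function satisfies $\|\delta f\|\ge\sqrt{s_\alpha}\,b$. So the right-hand side of (1.2) exceeds its true error by a factor of at least $cs_\alpha^{(1-\theta)/2}$, whereas (2.5a) is sharp up to a constant.

**The second example** concerns Proposition 2.6a and Theorem 2.4. Let all $s_\alpha=1$ and

$$f=u^{\otimes d}+\sum_{j=1}^du\otimes\dots\otimes v_{h_j}\otimes\dots\otimes u,$$

with $v_{h_j}$ in position $j$. Then $\|f\|=\sqrt{d+1}$ and $\|\delta f\|\le2\sqrt{d+1}$. We use coordinates in the orthonormal system $\bigotimes_j\{u,v_{h_j}\}$. In these coordinates, neither $f$ nor $\tilde f$ depends on the $h_j$.

Let $a=\#\alpha$. Put $U_\alpha=u^{\otimes a}$, and let $W_\alpha$ be the normalised sum of the $a$ basis tensors of $\mathbf V_\alpha$ having exactly one factor $v_{h_j}$. With respect to $(U_\alpha,W_\alpha)$ and $(U_{\alpha^c},W_{\alpha^c})$, the matricisation is

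$$X=\begin{pmatrix}1&\sqrt{d-a}\\ \sqrt a&0\end{pmatrix},\qquad XX^{\mathsf T}=\begin{pmatrix}1+d-a&\sqrt a\\ \sqrt a&a\end{pmatrix}.$$

By Perron's theorem, the largest singular value is simple, and its left singular vector is a positive combination of $U_\alpha$ and $W_\alpha$. Every $\Pi_\alpha$ therefore has a non-negative matrix with a positive diagonal entry at $u^{\otimes d}$. After the projections at the non-leaves, all coordinates are non-negative and that of $u^{\otimes d}$ is positive. The leaves then project onto an elementary tensor all of whose coordinates are positive.

Consequently, $\bigotimes_jv_{h_j}$ has a positive coefficient in $\tilde f$. Since $f$ and all other basis tensors vanish on $[\frac12,1]^d$,

$$\|\delta f\|_{L^\infty([1/2,1]^d)}\ge c\prod_{j=1}^dh_j^{-1/2}, \tag{2.9}$$

with $c>0$ independent of the $h_j$.

For $h_j=h$ we have $\|f\|_{m,\rm mix}\le Ch^{-m}$. The estimate in Proposition 2.6a thus requires $h^{-d/2}\le Ch^{-m(1-\gamma)}$ as $h\to0$. This gives $\gamma\le1-\frac d{2m}$.

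For $h_j=\rho^{2/(2\lambda_j+1)}$, condition (2.7) holds on $\Omega'=[0,1]^d$ with $M=C/\rho$, while the right-hand side of (2.9) is $c\rho^{-\Theta}$. Letting $\rho\to0$ shows that $\Theta$ cannot be replaced by a smaller number in Theorem 2.4.

The example also explains why (2.7) involves entire slices. Here $f$ vanishes on $[\frac12,1]^d$ and has fixed $L^2$ norm, yet the error on this box is arbitrarily large. Smoothness of $f|_{\Omega'}$ alone, which is the assumption in [8, §2.4], is therefore not sufficient.

**The third example** proves Proposition 2.6b. Choose points $y_{\nu i}$, $1\le\nu\le s$, $0\le i\le k$, and $\varepsilon>0$ such that the intervals $[y_{\nu i}-\varepsilon,y_{\nu i}+\varepsilon]$ are disjoint and lie in $(0,1)$. Let $\psi\in C_c^\infty(-\varepsilon,\varepsilon)$ be equal to one near zero. For $0<h\le1$ put $\psi_{\nu i}(y)=\psi((y-y_{\nu i})/h^i)$. Then

$$\|\psi_{\nu i}\|\le Ch^{i/2},\qquad\|\psi_{\nu i}\|_{H^m}\le Ch^{-i(m-1/2)}.$$

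The function

$$f=\sum_{\nu=1}^s\ \sum_{i+l\le k}\psi_{\nu i}\otimes\psi_{\nu l}\otimes\psi_{1,0}^{\otimes(d-2)}$$

satisfies $\|f\|_{m,\rm mix}\le Ch^{-k(m-1/2)}$. Extending the inner sum to all $0\le i,l\le k$ produces a sum of $s$ elementary tensors at $L^2$ distance at most $Ch^{(k+1)/2}$ from $f$. By (1.1), $\|\delta f\|\le Ch^{(k+1)/2}$.

Let $I_{\nu i}$ be an interval of positive length on which $\psi_{\nu i}=1$. To a function we assign the square matrix of order $(k+1)s$ formed by its mean values over the boxes $I_{\nu i}\times I_{\nu'l}\times I_{1,0}^{d-2}$. For $f$, this matrix $Z$ has entry one if $\nu=\nu'$ and $i+l\le k$, and zero otherwise. It is invertible and independent of $h$. For any $g$ of $\{1\}$-rank less than $(k+1)s$, the matrix is singular. Hence

$$\|g-f\|_\infty\ge\frac{\sigma_{\min}(Z)}{(k+1)s}>0.$$

As $h\to0$, the assumed estimate forces $\frac{k+1}2\gamma\le k(m-\frac12)(1-\gamma)$, which is $\gamma\le\gamma_k^*$.

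## 3 Truncation in General Hilbert Spaces

In this section the $V_j$ are arbitrary separable Hilbert spaces. Norms, singular values and the truncation (2.3) refer to their scalar products.

### 3.1 Estimate of the Injective Norm

The idea is to move the projections to the elementary test tensor. There they act from the leaves to the root, so that each of them meets a tensor of rank at most one in its own matricisation.

**Lemma 3.1** *For every $f\in\mathbf V_D$,*

$$\|\tilde f-f\|_\vee\le\Big[\sum_{\alpha\in T}\big(\sigma^{(\alpha)}_{s_\alpha+1}\big)^2\Big]^{1/2}.$$

**Proof.** Let $\Phi$ be an elementary tensor of norm one. Define

$$\Phi_N=\Phi,\qquad\Phi_{i-1}=\Pi_{\alpha_i}\Phi_i,\qquad\Psi_i=\Phi_i-\Phi_{i-1}=(I-\Pi_{\alpha_i})\Phi_i.$$

Since the projections are orthogonal,

$$\langle f-\tilde f,\Phi\rangle=\langle f,\Phi_N-\Phi_0\rangle=\sum_{i=1}^N\big\langle(I-\Pi_{\alpha_i})f,\Psi_i\big\rangle$$

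and

$$\sum_{i=1}^N\|\Psi_i\|^2=\sum_{i=1}^N\big(\|\Phi_i\|^2-\|\Phi_{i-1}\|^2\big)\le1.$$

By (2.2), each operator in

$$\Psi_i=(I-\Pi_{\alpha_i})\Pi_{\alpha_{i+1}}\cdots\Pi_{\alpha_N}\Phi$$

acts either on $\mathbf V_{\alpha_i}$ alone or on $\mathbf V_{\alpha_i^c}$ alone. Thus $\Psi_i$ has $\alpha_i$-rank at most one. The $\alpha_i$-matricisation of $(I-\Pi_{\alpha_i})f$ has spectral norm $\sigma^{(\alpha_i)}_{s_{\alpha_i}+1}$. Therefore

$$\big|\big\langle(I-\Pi_{\alpha_i})f,\Psi_i\big\rangle\big|\le\sigma^{(\alpha_i)}_{s_{\alpha_i}+1}\|\Psi_i\|.$$

The Cauchy-Schwarz inequality completes the proof. ∎

### 3.2 Smoothness of the Slices

For $g\in\mathbf V_D$ and $\varphi\in\mathbf V_\beta$, define $g[\varphi]\in\mathbf V_{\beta^c}$ by $\langle g[\varphi],\chi\rangle=\langle g,\varphi\otimes\chi\rangle$. The next lemma is a case of Hackbusch's inheritance principle [8, Corollary 3.2 and §4.3]. We include a short proof for both formats.

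**Lemma 3.2** *For all $j\in D$ and $\varphi\in V_j$, one has $\|\tilde f[\varphi]\|\le\|f[\varphi]\|$, and hence $\|\delta f[\varphi]\|\le2\|f[\varphi]\|$.*

**Proof.** Call $g$ *dominated at $\beta$* if $\|g[\varphi]\|\le\|f[\varphi]\|$ for all $\varphi\in\mathbf V_\beta$. We need three observations.

(i) Domination at $\alpha$ implies domination at every non-empty $\beta\subset\alpha$. Indeed, $\|g[\varphi]\|^2=\sum_\nu\|g[\varphi\otimes e_\nu]\|^2$ for an orthonormal basis $(e_\nu)$ of $\mathbf V_{\alpha\setminus\beta}$.

(ii) If $\alpha\cap\beta=\emptyset$, then $\Pi_\alpha$ preserves domination at $\beta$, because it acts on $g[\varphi]$ as an orthogonal projection.

(iii) $\Pi_\alpha$ preserves domination at $\alpha$. We have $(\Pi_\alpha g)[\varphi]=g[\Pi^{(\alpha)}\varphi]$. Moreover, $\|f[\varphi]\|^2=\sum_i(\sigma_i^{(\alpha)})^2\langle\varphi,\mathbf v_i\rangle^2$ with the left singular vectors $\mathbf v_i$, so that $\|f[\Pi^{(\alpha)}\varphi]\|\le\|f[\varphi]\|$.

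Let $f_i=\Pi_{\alpha_i}\cdots\Pi_{\alpha_1}f$. We claim that $f_i$ is dominated at every $\beta$ which, for each $l\le i$, is contained in $\alpha_l$ or disjoint from it. This is trivial for $i=0$. In the induction step, use (ii) if $\beta\cap\alpha_i=\emptyset$. If $\beta\subset\alpha_i$, note that $f_{i-1}$ is dominated at $\alpha_i$ by (2.2), and apply (iii) and (i). Singletons satisfy the condition for $i=N$. ∎

## 4 Truncation in a Mixed Sobolev Scalar Product

### 4.1 Comparison of the Singular Values

A matricisation has two sides, however large $d$ is. This is the reason why the exponent in Theorem 2.5 does not depend on $d$. The proof below covers a hyperbolic cross by $k$ rectangles. Decompositions of hyperbolic crosses are a familiar source of rank bounds (cf. [6], [12]). Here we apply one to the truncated SVD and to its remainder.

**Lemma 4.1** *Let $A\ge I$ and $B\ge I$ be selfadjoint operators in Hilbert spaces $X$ and $Y$. Let $F\in X\otimes Y$ with $M:=\|(A^m\otimes B^m)F\|<\infty$. For $0<t<m$ and $k,s\in\mathbb N$,*

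$$\sigma_{ks+1}\big((A^t\otimes B^t)F\big)\le(1+\sqrt k)\,M^{1-\gamma}\,\sigma_{s+1}(F)^\gamma,\qquad\gamma=\frac{m-t}{m+t/k}.$$

**Proof.** Regard tensors as operators from $Y$ to $X$. Write $F=G+E$, where $G$ has rank at most $s$ and $E$ has spectral norm $\sigma:=\sigma_{s+1}(F)\le M$. For $q\ge1$ define the spectral projections

$$P_i=\mathbf 1_{[q^{i-1},q^i)}(A),\qquad Q_i=\mathbf 1_{[1,q^{k+1-i})}(B),\qquad S=\sum_{i=1}^kP_i\otimes Q_i.$$

Then $S$ is the joint spectral projection of $A\otimes I$ and $I\otimes B$ for a set containing all $(a,b)\in[1,\infty)^2$ with $ab<q^k$. Put $W=A^t\otimes B^t$. The operator $WS=\sum_i(A^tP_i)\otimes(B^tQ_i)$ is bounded, and

$$WF=WSG+WSE+W(I-S)F.$$

The first term has rank at most $ks$. The second is a sum of $k$ operators with mutually orthogonal ranges, each of spectral norm at most $q^{it}q^{(k+1-i)t}\sigma$. The third has Hilbert-Schmidt norm at most $q^{-k(m-t)}M$. Hence

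$$\sigma_{ks+1}(WF)\le\sqrt k\,q^{(k+1)t}\sigma+q^{-k(m-t)}M.$$

If $\sigma=0$, let $q\to\infty$. Otherwise choose $q^{km+t}=M/\sigma$. Then both $q^{(k+1)t}\sigma$ and $q^{-k(m-t)}M$ equal $M^{1-\gamma}\sigma^\gamma$. ∎

### 4.2 Proof of Theorem 2.5

Let $\hat\sigma_i^{(\alpha)}$ be the singular values of $\mathcal M_\alpha(f)$ for $V_j=H^t(J)$. In $H^t_{\rm mix}$, evaluation at a point is the scalar product with an elementary tensor of norm at most $\kappa_t^d$. Lemma 3.1 therefore gives

$$\|\tilde f_{t,k}-f\|_\infty\le\kappa_t^d\Big[\sum_{\alpha\in T}\big(\hat\sigma^{(\alpha)}_{ks_\alpha+1}\big)^2\Big]^{1/2}. \tag{4.1}$$

Let $\Lambda\ge I$ be the selfadjoint operator in $L^2(J)$ for which $\Lambda^m$ has domain $H^m(J)$ and $\|\Lambda^mu\|=\|u\|_{H^m}$. By the interpolation identity $[L^2(J),H^m(J)]_{t/m}=H^t(J)$ (cf. [11, Chapter 1]), $\Lambda^t$ has domain $H^t(J)$, and

$$\|u\|_{H^t}\le c\,\|\Lambda^tu\|,\qquad c=c(J,t,m).$$

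For $J=\mathbb R$ we have $\Lambda=(1-\partial^2)^{1/2}$ and $c=1$.

Fix $\alpha\in T$. Put $A=\bigotimes_{j\in\alpha}\Lambda$, $B=\bigotimes_{j\notin\alpha}\Lambda$ and $F=\mathcal M_\alpha(f)$, so that $\|(A^m\otimes B^m)F\|=\|f\|_{m,\rm mix}$. As maps from $L^2$ to the respective spaces $H^t_{\rm mix}$, the operators $A^{-t}$ and $B^{-t}$ have norms at most $c^{\#\alpha}$ and $c^{d-\#\alpha}$. With Lemma 4.1 it follows that

$$\hat\sigma^{(\alpha)}_{ks_\alpha+1}\le c^d\,\sigma_{ks_\alpha+1}\big((A^t\otimes B^t)F\big)\le c^d(1+\sqrt k)\,\|f\|_{m,\rm mix}^{1-\gamma}\big(\sigma^{(\alpha)}_{s_\alpha+1}\big)^\gamma.$$

Finally, $\sigma^{(\alpha)}_{s_\alpha+1}\le\tau$ by definition, and $\sigma^{(\alpha)}_{s_\alpha+1}\le\|\delta f\|$ because $\tilde f$ has $\alpha$-rank at most $s_\alpha$. Thus $\sigma^{(\alpha)}_{s_\alpha+1}\le\eta$, and (4.1) yields (2.8) with $C_0=c\kappa_t$. ∎

## 5 Analysis of the Interpolation Inequalities

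Both proofs split a function into a smoothed part and a remainder, as is customary for refined Sobolev inequalities (cf. Gérard, Meyer and Oru [3], Ledoux [10]). We choose smoothing kernels that are elementary tensors, so that the smoothed part is controlled by the injective norm.

### 5.1 Proof of Lemma 2.1

Let $L_0\ge0$ be the selfadjoint operator in $L^2(J)$ associated with the closed form $\|u^{(m)}\|^2$ on $H^m(J)$. If $J=[0,1]$, add $\|u\|^2/d$ to this form. Let $L$ be the sum of the $d$ commuting copies of $L_0$ acting in the single directions. Then $\|L^{1/2}g\|=|g|_m$, and for $\rho>0$,

$$S:=\mathrm e^{-\rho^2L}=\bigotimes_{j=1}^d\mathrm e^{-\rho^2L_0}.$$

For $z\ge0$ we have $z\mathrm e^{-2z}\le1$ and $(1-\mathrm e^{-z})^2\le\min\{1,z\}$. The spectral theorem gives

$$\|Sg\|\le\|g\|,\quad|Sg|_m\le\rho^{-1}\|g\|,\quad\|g-Sg\|\le\rho|g|_m,\quad|g-Sg|_m\le|g|_m.$$

Inserting these bounds into (2.1), we obtain

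$$\|Sg\|_\infty\le c_m^\Omega\rho^{-\theta}\|g\|,\qquad\|g-Sg\|_\infty\le c_m^\Omega\rho^{1-\theta}|g|_m. \tag{5.1}$$

The first inequality holds for all $g\in L^2(\Omega)$.

Fix $x\in\Omega$. The operator $\mathrm e^{-\rho^2L_0}$ maps $L^2(J)$ boundedly into $H^m(J)$. Hence there are $\varphi_j\in L^2(J)$ with $(\mathrm e^{-\rho^2L_0}u)(x_j)=\langle u,\varphi_j\rangle$. The identity

$$(Sg)(x)=\langle g,\varphi_1\otimes\dots\otimes\varphi_d\rangle$$

holds for elementary $g$. By linearity and (5.1), it extends to all $g\in L^2(\Omega)$, and $\prod_j\|\varphi_j\|\le c_m^\Omega\rho^{-\theta}$. Thus $\|g\|$ may be replaced by $\|g\|_\vee$ in (5.1), and

$$\|g\|_\infty\le c_m^\Omega\big(\rho^{-\theta}\|g\|_\vee+\rho^{1-\theta}|g|_m\big).$$

The infimum of the bracket over $\rho>0$ is $K_\theta|g|_m^\theta\|g\|_\vee^{1-\theta}$. ∎

### 5.2 Proof of Theorem 2.4

By Lemma 3.1, $\|\delta f\|_\vee\le\eta$. If $\eta=0$, then $\delta f=0$, so assume $\eta>0$.

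Put $\theta_j=1/(2\lambda_j+1)$ and $h_j=\rho^{2\theta_j}$ for $0<\rho\le\rho_0$. Here $\rho_0\le1$ is chosen so that each $h_j$ is at most half the length of $J_j$. Choose bounded functions $p_j$ supported in $[0,1]$ with

$$\int p_j(y)\,\mathrm dy=1,\qquad\int y^ip_j(y)\,\mathrm dy=0\quad(1\le i\le n_j).$$

For $x\in\Omega'$ define

$$\varphi_{j,\rho}(y)=h_j^{-1}p_j\big(\pm(y-x_j)/h_j\big),\qquad g_\rho(x)=\Big\langle\delta f,\bigotimes_{j=1}^d\varphi_{j,\rho}\Big\rangle.$$

The sign is $+$ if $x_j$ lies in the left half of $J_j$, and $-$ otherwise. Then $\varphi_{j,\rho}$ is supported in $J_j$ and $\|\varphi_{j,\rho}\|\le C\rho^{-\theta_j}$. Consequently,

$$|g_\rho(x)|\le C\rho^{-\Theta}\eta. \tag{5.2}$$

Taylor's formula, the moment conditions and (2.7) give

$$\|f[\varphi_{j,\rho}]-F_j(x_j)\|\le CMh_j^{\lambda_j}=CM\rho^{1-\theta_j}.$$

For $\chi_j=\varphi_{j,\rho}-\varphi_{j,\rho/2}$, Lemma 3.2 now yields $\|\delta f[\chi_j]\|\le CM\rho^{1-\theta_j}$.

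The difference $\bigotimes_j\varphi_{j,\rho}-\bigotimes_j\varphi_{j,\rho/2}$ is a telescoping sum of $d$ elementary tensors. The $j$-th one has the factor $\chi_j$ in position $j$, and a factor of norm at most $C\rho^{-\theta_l}$ in each position $l\ne j$. Therefore

$$|g_\rho(x)-g_{\rho/2}(x)|\le C\sum_{j=1}^dM\rho^{1-\theta_j}\rho^{-(\Theta-\theta_j)}\le CM\rho^{1-\Theta}. \tag{5.3}$$

On each of the $2^d$ sub-boxes of $\Omega'$ where the signs are constant, $g_\rho$ is the convolution of $\delta f$, extended by zero, with an approximate identity. Hence $g_\rho\to\delta f$ in $L^2(\Omega')$ as $\rho\to0$. Sum (5.3) over $\rho,\rho/2,\rho/4,\dots$, using $\Theta<1$, and add (5.2). Passing to a subsequence that converges almost everywhere, we obtain

$$\|\delta f\|_{L^\infty(\Omega')}\le C\big(\rho^{-\Theta}\eta+M\rho^{1-\Theta}\big)\qquad(0<\rho\le\rho_0).$$

The choice $\rho=\rho_0\,\eta/(M+\eta)$ proves the assertion. ∎
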